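# A Short Proof of Consensus under Fiedler-Vector Neighbor Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao, Pan, Mesbahi, Xi and Li showed that a connected undirected network with positive weights still reaches consensus after its agents discard neighbors according to a Fiedler vector. They also identified the consensus value. This paper gives a short, self-contained proof of that theorem, with repeated eigenvalues and zero entries allowed. One test vector and two observations about a single row of the eigenvalue equation replace Fiedler's structure theorems and the case analysis built on them. The argument also shows that, on these networks, the selection never lowers the second smallest Laplacian eigenvalue. The same two observations give the reachability and convergence rate theorems for networks with leaders.

## I. Introduction

In a consensus network, each agent moves its state toward the states of its neighbors. The Laplacian of the interaction graph determines whether the agents come to agree, on what value, and how fast [2]. Changing whom the agents listen to can alter all three.

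### A. Motivation

Shao et al. [1] proposed a rule by which agents drop neighbors according to the entries of a Laplacian eigenvector. The result is called the *following the slower neighbor* (FSN) network. When there are leaders, the eigenvector is positive, and the rule preserves reachability and does not slow convergence [1, Theorems 1 and 2]. Pan et al. [4] extended these two results to directed networks.

The hard case has no leaders, because the relevant eigenvector is then a Fiedler vector and changes sign. We take the result for this case, [1, Theorem 4], as the main theorem. It states that the FSN network reaches consensus at the average initial state of a specified set of agents.

The only proof we know is the original one. It uses Fiedler's theorems on the connectivity of level sets and on the signs of blocks [3, Theorems 3.3 and 3.12], a boundary summation lemma, a reachability criterion for consensus, and input-to-state stability. It distinguishes Fiedler's two cases, and further distinguishes blocks by their position in the block-cut tree. None of this is needed.

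### B. Contribution

Our main contribution is a proof of the full theorem (Theorem 3) that uses only linear algebra and elementary facts about blocks. It consists of Lemmas 1 and 2 and Appendix A, and it treats Fiedler's two cases together.

The proof puts the reduced Laplacian in block triangular form. From this we obtain $\lambda_2(\bar L)\ge\lambda_2(L)$ for every connected undirected network with positive weights (Theorem 4). This inequality appears to be new. In [1] the comparison is established for trees, while the general bound has a term of undetermined sign. Lemmas 1 and 2 also give the two theorems for networks with leaders in a few lines each.

Several ingredients come from earlier work.

- The conclusion of Lemma 3 belongs to Fiedler's theory [3], developed further in [5], [6]. Our proof of it uses the splitting of an eigenvector familiar from nodal domain arguments [7], [8].
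- Descent along a grounded eigenvector appears in Steinerberger [9]. Lemma 2 is a quantitative form of his descent step, and a related row estimate appears in [4].
- Triangular ordering is used in [1] for trees and for networks with leaders.

### C. Organization

Notation and two lemmas are in §II, and §III gives an example. Networks with and without leaders are treated in §IV and §V. Signed networks follow in §VI, and §VII concludes. The Appendix proves Theorems 3 and 4.

## II. Preliminaries

Except in §VI, $\mathcal G=(\mathcal V,\mathcal E,W)$ is a finite connected undirected graph with $n\ge2$ nodes. Its weights satisfy $w_{ij}=w_{ji}>0$ on edges and $w_{ij}=0$ elsewhere. Paths have distinct nodes, and $\mathcal G(S)$ is the subgraph induced by $S\subseteq\mathcal V$.

A *block* is a maximal connected subgraph with no cut node of its own. We identify it with its node set. Every block has at least two nodes, and every edge lies in exactly one block. By maximality, a path between two nodes of a block stays in that block.

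The Laplacian $L$ satisfies

$$(Lf)_i=\sum_j w_{ij}(f_i-f_j),\qquad f^\top Lf=\sum_{\{i,j\}\in\mathcal E}w_{ij}(f_i-f_j)^2 .$$

We write $\lambda_k(M)$ for the $k$th smallest eigenvalue of a matrix $M$ with real spectrum. A *Fiedler vector* is any real eigenvector of $L$ for $\lambda_2(L)>0$. It is orthogonal to the all-ones vector $\mathbf 1$.

We use Rayleigh's principle in the following form. If $\mu$ is the smallest eigenvalue of a symmetric matrix $M$ on an invariant subspace, then $f^\top Mf\ge\mu\|f\|^2$ on that subspace, with equality only if $Mf=\mu f$.

Agent $i$ has a state $x_i(t)\in\mathbb R^d$. A *fully-autonomous network* (FAN) obeys

$$\dot x_i=-\sum_j w_{ij}(x_i-x_j).\tag{1}$$

A *semi-autonomous network* (SAN) has a nonempty set of *leaders*, each attached to a constant input $u_i$. The other agents are *followers*. With $b_i=1$ for leaders and $b_i=0$ for followers, it obeys

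$$\dot x_i=-\sum_j w_{ij}(x_i-x_j)-b_i(x_i-u_i).\tag{2}$$

Its perturbed Laplacian is $L_B=L+\operatorname{diag}(b)$.

Neighbor selection replaces $w_{ij}$ by $\bar w_{ij}\in\{0,w_{ij}\}$, not necessarily symmetrically. Agent $i$ *follows* $j$ if $\bar w_{ij}>0$. It is *reachable* from $j$ if some chain of agents, each following the next, starts at $i$ and ends at $j$. Put

$$\bar d_i=\sum_j\bar w_{ij},\qquad \bar L=\operatorname{diag}(\bar d)-\bar W,\qquad \bar L_B=\bar L+\operatorname{diag}(b).$$

The next two lemmas read one row of the eigenvalue equation, first at a zero entry and then at a nonzero entry.

**Lemma 1.** *Let $Mf=\mu f$, where $M$ is $L$ or $L_B$. Let $\mathcal G(U)$ be connected, and let $U^+$ consist of $U$ and its neighbors. If $f\ge0$ on $U^+$ and $f$ vanishes at some node of $U$, then $f=0$ on $U^+$.*

*Proof.* If $i\in U$ and $f_i=0$, row $i$ reads $\sum_jw_{ij}f_j=0$. Hence $f$ vanishes at every neighbor of $i$. Repeat this along paths in $U$. ∎

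**Lemma 2.** *Suppose that $(Lv)_i=\mu v_i$ with $\mu>0$ and $v_i\ne0$, and that $v_j/v_i\ge0$ for every neighbor $j$ of $i$. Then*

$$\sum_{j:\,|v_j|<|v_i|}w_{ij}\ \ge\ \mu .$$

*The inequality is strict if $v$ is nonzero at every neighbor of $i$.*

*Proof.* We have $\mu=\sum_jw_{ij}(1-v_j/v_i)$. Terms with $|v_j|\ge|v_i|$ are nonpositive, so some neighbor has $|v_j|<|v_i|$. Each such neighbor contributes at most $w_{ij}$, and strictly less if $v_j\neq0$. ∎

## III. A Motivational Scenario

Take unit weights on the edge $\{1,2\}$ and on the two four-cycles $(1,3,5,4)$ and $(1,6,8,7)$. The vector

$$v=(0,\,0,\,1,\,1,\,\sqrt2,\,-1,\,-1,\,-\sqrt2)^\top$$

has eigenvalue $2-\sqrt2$. Deleting the first row and column of $L$ leaves a matrix whose two smallest eigenvalues both equal $2-\sqrt2$. By interlacing, $v$ is a Fiedler vector.

Keep the edge $\{1,2\}$ in both directions. On the cycles, let each agent follow only neighbors with smaller $|v|$. Then agents 3, 4, 6, 7 follow agent 1, agent 5 follows 3 and 4, and agent 8 follows 6 and 7.

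Ordered by $|v|$, the matrix $\bar L$ is block triangular. The pair $\{1,2\}$ contributes the eigenvalues $0,2$, and the other agents contribute $1,1,1,1,2,2$. All states converge to $\frac12(x_1(0)+x_2(0))$, and the second eigenvalue rises from $2-\sqrt2$ to $1$. The proofs below find this triangular structure in general.

## IV. Semi-Autonomous Networks

### A. Reachability Analysis

Let $\mu=\lambda_1(L_B)$, and let $f$ be an eigenvector for $\mu$. Taking absolute values entrywise does not increase $f^\top L_Bf$, so $v=|f|$ is also an eigenvector. It is positive by Lemma 1 with $U=\mathcal V$. Thus no eigenvector for $\mu$ has a zero entry, and so $\mu$ is simple. Summing the rows of $L_Bv=\mu v$ gives $\sum_ib_iv_i=\mu\sum_iv_i$. Hence

$$0<\mu\le1,\qquad \mu=1\iff\text{every agent is a leader}.\tag{3}$$

**Definition 1** ([1]). In the *FSN network of a SAN*, agent $i$ follows a neighbor $j$ exactly when $v_j<v_i$.

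At a follower $i$ we have $(Lv)_i=\mu v_i$, so Lemma 2 gives

$$\bar d_i>\mu>0.\tag{4}$$

**Theorem 1** ([1, Theorem 1]). *In the FSN network of a SAN on $\mathcal G$, every agent is reachable from a leader, and hence from an input.*

*Proof.* By (4), each follower follows an agent with a smaller entry of $v$. This descent must stop, and it can stop only at a leader. ∎

### B. Convergence Rate Enhancement

**Theorem 2** ([1, Theorem 2]). *For a SAN on $\mathcal G$, we have $\lambda_1(\bar L_B)\ge\lambda_1(L_B)$, with equality if and only if every agent is a leader.*

*Proof.* Ordered by increasing $v_i$, the matrix $\bar L_B$ is triangular with diagonal entries $b_i+\bar d_i$. If there is a follower, all these entries exceed $\mu$, by (3) at leaders and by (4) at followers. Otherwise $v$ is constant, $\bar L_B=I$ and $\mu=1$. ∎

### C. Neighbor Selection in SANs

For completeness, we recall from [1] why the rule can be evaluated locally. Normalize $\|v\|=1$ and put $\xi=\sum_jv_j\dot x_j(0)$. Expanding $\dot x(t)=(e^{-tL_B}\otimes I_d)\dot x(0)$ in orthonormal eigenvectors gives $e^{\mu t}\dot x_i(t)\to v_i\xi$. If $\xi\ne0$, then for nonempty $\mathcal V_1,\mathcal V_2\subseteq\mathcal V$,

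$$\lim_{t\to\infty}\frac{\sum_{i\in\mathcal V_1}\|\dot x_i(t)\|^2}{\sum_{i\in\mathcal V_2}\|\dot x_i(t)\|^2}=\frac{\sum_{i\in\mathcal V_1}v_i^2}{\sum_{i\in\mathcal V_2}v_i^2}.\tag{5}$$

This is the relative tempo formula of [1, Theorem 3]. The condition $\xi\neq0$, left implicit there, excludes only a proper affine subspace of initial states.

## V. Fully-Autonomous Networks

### A. Reachability Analysis

Let $\lambda=\lambda_2(L)$, and let $v$ now be any Fiedler vector. Call a block *one-signed* if $v$ is not identically zero on it and either $v\ge0$ or $v\le0$ throughout it. Call every other block *neutral*. On a neutral block, $v$ either takes both signs or vanishes identically.

**Definition 2** ([1]). In the *FSN network of a FAN*, edges of neutral blocks are kept in both directions. Across an edge $\{i,j\}$ of a one-signed block, $i$ follows $j$ exactly when $|v_j|<|v_i|$.

Let $K$ be the set of nodes that have $v_i=0$ or lie in a neutral block.

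**Theorem 3** ([1, Theorem 4]). *Let $\mathcal G$ be connected and undirected with positive weights, and let $v$ be any Fiedler vector. Then $K$ is nonempty, and in the FSN network every agent is reachable from every agent of $K$. Under (1) with weights $\bar w_{ij}$, for every initial state,*

$$\lim_{t\to\infty}x_i(t)=\frac1{|K|}\sum_{k\in K}x_k(0)\qquad\text{for all } i\in\mathcal V.$$

*Proof.* See Appendix A. ∎

*Remark 1.* The statement in [1] uses the vocabulary of Fiedler's dichotomy [3, Theorem 3.12], according to which exactly one of the following holds.

1. One block, the *core block*, carries both signs. Every other block is entirely positive, entirely negative or entirely zero.
2. No block carries both signs, and exactly one zero node, the *core node*, has a nonzero neighbor. Apart from this node, every block is entirely positive, entirely negative or entirely zero.

Thus $K$ consists of the zero blocks together with the core block or core node, which is the set averaged over in [1]. The one-signed blocks are the positive and negative blocks of [1]. On them our rule agrees with the ratio test of [1, Definition 4], where a nonzero number divided by zero is read as infinite. The dichotomy serves only to match the two statements and is not used in the proof.

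*Remark 2.* The proof also gives the monotonicity within blocks noted in [1, Remark 3]. Each one-signed block has a node $c$ that is joined to every other node of the block by a path along which $|v|$ strictly increases from $c$.

### B. Convergence Rate Enhancement

**Theorem 4.** *Under the assumptions of Theorem 3, the spectrum of $\bar L$ is real and*

$$\lambda_2(\bar L)=\min\Big\{\lambda_2\big(L(\mathcal G(K))\big),\ \min_{i\notin K}\bar d_i\Big\}\ \ge\ \lambda_2(L).$$

*The first term is omitted if $|K|=1$, and the second if $K=\mathcal V$. The inequality is strict if $\lambda_2(L)$ is simple, $v$ has no zero entry, and $K\ne\mathcal V$.*

*Proof.* See Appendix B. ∎

*Remark 3.* Consider a tree with unit weights and no zero block, and suppose it is not a star. By the dichotomy in Remark 1, $\mathcal G(K)$ is a node or an edge. The numbers $\bar d_i$ for $i\notin K$ are positive integers, so $\lambda_2(\bar L)\ge1$. Lemma 4 in Appendix B, applied to a four-node path in the tree, gives $\lambda_2(L)\le2-\sqrt2<1$.

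This is the strict improvement of [1, Theorem 5]. Stars must be excluded from that statement. On the four-node star, the Fiedler vector $(0,1,1,-2)^\top$ has no zero block, yet $\lambda_2(\bar L)=\lambda_2(L)=1$.

### C. Neighbor Selection in FANs

On the original network $\sum_i\dot x_i=0$, so the constant mode is absent from the velocities. The expansion in §IV-C therefore gives (5) for the Fiedler vector as well [1, Theorem 6]. This requires that $\lambda$ be simple, that $\xi\ne0$, and that $v$ not vanish identically on $\mathcal V_2$.

## VI. Extension to Signed Networks

As in [1], structurally balanced networks reduce to unsigned ones by a gauge transformation [10]. Such a network has signs $\sigma_i\in\{1,-1\}$ with $\sigma_iw_{ij}\sigma_j=|w_{ij}|$. Its signed Laplacian is $\operatorname{diag}(\sum_j|w_{ij}|)-W$.

Conjugation by $D=\operatorname{diag}(\sigma)$ turns this matrix into the Laplacian with weights $|w_{ij}|$, both before and after neighbor selection. It preserves diagonal perturbations, eigenvalues, and the moduli of eigenvector entries. Theorems 1 and 2 therefore hold for the rule $|v_j|<|v_i|$. For a FAN, apply Definition 2 to $Dv$. Theorem 4 then carries over, and Theorem 3 gives

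$$\lim_{t\to\infty}x_i(t)=\frac{\sigma_i}{|K|}\sum_{k\in K}\sigma_kx_k(0).$$

## VII. Concluding Remarks

Consensus on the FSN network of a FAN rests on two facts. The agents of $K$ form a connected undirected network and follow nobody outside it. Every other agent follows only agents with smaller $|v|$, with total weight at least $\lambda_2(L)$. The proof of the first fact uses the symmetry of $L$ through Rayleigh's principle, so directed networks without leaders would need a different argument.

## Appendix

### A. Proof of Theorem 3

We first show that the sign of a one-signed block persists throughout the part of the graph that lies beyond one of its nodes.

**Lemma 3.** *Let $H$ be a block on which $v\ge0$ and $v\not\equiv0$. Then there is a node $c\in H$ such that $v>0$ on the component $U$ of $\mathcal G-c$ containing $H-c$.*

*Proof.* Since $v\perp\mathbf 1$, some node $q$ has $v_q<0$, and $q\notin H$. Let $c$ be the end of a shortest path from $q$ to $H$. The graph $H-c$ is nonempty and connected, so it lies in one component $U$ of $\mathcal G-c$, and $U^+=U\cup\{c\}$. Moreover $q\notin U$, since otherwise some path would leave $H$ at $c$ and re-enter it at another node.

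Split the negative part of $v$ as

$$\max(-v,0)=y+z,$$

where $z$ is supported in $U$ and $y$ outside $U$. Both vanish on $H$, and in particular at $c$. Their supports are therefore disjoint and joined by no edge, so

$$y^\top z=y^\top Lz=0.\tag{6}$$

Let $g$ be $y$ or $z$. If $g_i>0$, then $g_i=-v_i$, and $g_j=\max(-v_j,0)\ge-v_j$ for every neighbor $j$ of $i$. Hence $(Lg)_i\le-(Lv)_i=\lambda g_i$. Multiplying by $g_i$ and summing gives

$$g^\top Lg\le\lambda\|g\|^2.\tag{7}$$

Since $y\ge0$ and $y_q>0$, we can choose $s$ so that $f=z-sy$ is orthogonal to $\mathbf 1$. By (6) and (7), $f^\top Lf\le\lambda\|f\|^2$. Rayleigh's principle gives $Lf=\lambda f$, where $f=0$ is allowed.

On $U^+$ we have $f=z\ge0$, and $z$ vanishes on $H-c\subseteq U$. Lemma 1 gives $z=0$, which means that $v\ge0$ on $U^+$. Since $v\not\equiv0$ on $H\subseteq U^+$, Lemma 1 applied to $v$ gives $v>0$ on $U$. ∎

Replacing $v$ by $-v$ covers the other one-signed blocks.

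*Proof of Theorem 3.*

**Step 1: agents outside $K$.** If $i\notin K$, then $v_i\ne0$ and every block containing $i$ is one-signed. So $i$ follows exactly its neighbors with smaller $|v|$, and Lemma 2 gives

$$\bar d_i\ge\lambda>0.\tag{8}$$

Passing repeatedly to a followed neighbor therefore lowers $|v|$ until $K$ is reached. Thus $K\neq\emptyset$, and every agent is reachable from some agent of $K$.

**Step 2: agents in $K$.** Fix a one-signed block $H$, with $c$ and $U$ as in Lemma 3. Any block meeting $U$ stays connected when $c$ is deleted, so it lies in $U\cup\{c\}$ and is one-signed. Since $U$ also has no zero node, $U\cap K=\emptyset$. This has two consequences.

(a) *A path between nodes of $K$ uses no edge of $H$.* Every edge of $H$ has an end in $U$, and a path that entered and left $U$ would visit $c$ twice.

(b) *No agent of $K$ follows a neighbor across an edge of $H$.* The only node of $H$ that can lie in $K$ is $c$. The descent of Step 1, started at any node of $U$, must leave $U$ and so passes through $c$. Hence $|v_c|<|v_j|$ for all $j\in H-c$.

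These statements hold for every one-signed block. By (a), every path between nodes of $K$ uses only edges of neutral blocks, and so lies in $K$. Hence $\mathcal G(K)$ is connected and all its edges are kept in both directions. With Step 1, this proves the reachability claim. By (b), the agents of $K$ follow nobody outside $K$.

**Step 3: the limit.** List $K$ first, and then the other agents by increasing $|v_i|$. Steps 1 and 2 give

$$\bar L=\begin{pmatrix}L(\mathcal G(K))&0\\ *&T\end{pmatrix},\tag{9}$$

where $T$ is lower triangular with diagonal entries $\bar d_i>0$. Thus $0$ is an algebraically simple eigenvalue of $\bar L$, with eigenvector $\mathbf 1$, and all other eigenvalues are positive. All states therefore converge to a common limit. The columns of $L(\mathcal G(K))$ sum to zero, so $\sum_{k\in K}x_k(t)$ is constant. The limit is therefore $|K|^{-1}\sum_{k\in K}x_k(0)$. ∎

### B. Proof of Theorem 4

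We need a form of the standard fact that attaching branches at single nodes cannot increase $\lambda_2$.

**Lemma 4.** *Suppose that $S\subseteq\mathcal V$ has at least two nodes and contains every path between two of its nodes. Then $\lambda_2(L(\mathcal G(S)))\ge\lambda$. If equality holds, some Fiedler vector of $\mathcal G$ vanishes outside $S$.*

*Proof.* Each component of $\mathcal G-S$ has exactly one neighbor in $S$, since two would give a path leaving $S$. Take a unit Fiedler vector of the connected graph $\mathcal G(S)$. Extend it to $h\in\mathbb R^n$ by giving each component the value at its neighbor in $S$. If $\alpha$ is the mean of $h$, then

$$\lambda_2(L(\mathcal G(S)))=h^\top Lh\ge\lambda\|h-\alpha\mathbf 1\|^2=\lambda\Big(1+|S|\alpha^2+\sum_{i\notin S}(h_i-\alpha)^2\Big)\ge\lambda .$$

Equality forces $\alpha=0$, $h=0$ outside $S$, and $Lh=\lambda h$. ∎

*Proof of Theorem 4.* The real spectrum and the formula for $\lambda_2(\bar L)$ follow from (9). The terms $\bar d_i$ are at least $\lambda$ by (8). If $|K|\ge2$, Step 2 shows that Lemma 4 applies to $S=K$, which bounds the remaining term.

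Under the additional assumptions, (8) is strict by Lemma 2. Every Fiedler vector is then a nonzero multiple of $v$, so none vanishes on the nonempty set $\mathcal V\setminus K$. The inequality of Lemma 4 is therefore strict as well. ∎

## References

[1] H. Shao, L. Pan, M. Mesbahi, Y. Xi and D. Li, "Distributed neighbor selection in multi-agent networks," arXiv:2107.12022, 2021.

[2] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Automat. Control*, vol. 49, pp. 1520–1533, 2004.

[3] M. Fiedler, "A property of eigenvectors of nonnegative symmetric matrices and its application to graph theory," *Czechoslovak Math. J.*, vol. 25, pp. 619–633, 1975.

[4] L. Pan, H. Shao, M. Mesbahi, D. Li and Y. Xi, "Structural adaptivity of directed networks," arXiv:2208.13223, 2022.

[5] S. Kirkland and S. Fallat, "Perron components and algebraic connectivity for weighted graphs," *Linear Multilinear Algebra*, vol. 44, pp. 131–148, 1998.

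[6] R. B. Bapat and S. Pati, "Algebraic connectivity and the characteristic set of a graph," *Linear Multilinear Algebra*, vol. 45, pp. 247–273, 1998.

[7] E. B. Davies, G. M. L. Gladwell, J. Leydold and P. F. Stadler, "Discrete nodal domain theorems," *Linear Algebra Appl.*, vol. 336, pp. 51–60, 2001.

[8] H. van der Holst, "A short proof of the planarity characterization of Colin de Verdière," *J. Combin. Theory Ser. B*, vol. 65, pp. 269–272, 1995.

[9] S. Steinerberger, "A spectral approach to the shortest path problem," arXiv:2004.01163, 2020.

[10] C. Altafini, "Consensus problems on networks with antagonistic interactions," *IEEE Trans. Automat. Control*, vol. 58, pp. 935–946, 2013.
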